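# Blind Inverse Game Theory Without Features: Decoding the Whole Game from Unknown Variation in Rationality

Claude

*Autonomous unpublished manuscript*

## Abstract

A logit Quantal Response Equilibrium (QRE) of an $m_1\times m_2$ game supplies only $m_1+m_2-2$ equations, so inverse methods based on one equilibrium need a short list of known payoff features. We show that no features are needed when the game is played by several populations at different temperatures, even if none of the temperatures is known. The key is a rigidity theorem for finite games: a polynomial identity that holds at infinitely many logit equilibria holds on an entire exponential family determined by the payoffs. It yields a necessary and sufficient condition, checkable in polynomial time, for the principal logit branch to determine all payoff differences and all temperatures up to one common scale. We also find the exact number of populations needed for almost every game, with any number of players. Among zero-sum games, a matrix is identifiable exactly when color refinement separates all its rows or all its columns. In general-sum Markov games, almost every reward is identified up to scale and strategic equivalence, whatever the transition kernel. In zero-sum Markov games, the number of populations needed is generically $\min(m_1,m_2)$, for any number of states.

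## 1 Introduction

Inverse Game Theory (IGT) asks what the observed play of strategic agents reveals about their payoffs. The logit QRE of McKelvey and Palfrey (1995) suits this question because its equations become linear in the payoffs after taking logarithms. Liao et al. (2025) use this to estimate zero-sum games at a known temperature $\tau$. Virk, Amaglobeli and Syed (2025) pose the *blind* problem, where $\tau$ is unknown, and solve it when the norm of the payoff parameter is given.

### 1.1 The Challenge: Unknown Rationality and Unknown Features

Both papers assume that payoffs are linear in known features. In a matrix game, their rank conditions allow at most $m_1+m_2-2$ features, while the matrix has $m_1m_2$ entries. Most of the game must therefore be known in advance. With many players, the gap between equations and unknowns is exponential.

The premise of the blind problem suggests a remedy. If temperature is an unknown property of the players, then different groups, such as novices and experts, will play the same game at different temperatures. Each group provides new equations.

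There are two obstacles. Every group adds an unknown. Moreover, the analyst does not choose the observed strategies. They lie on a curve defined implicitly by the unknown game, and any hidden algebraic relation along that curve can conceal part of the payoffs. We determine all such relations.

### 1.2 Our Contributions

**First**, we prove that the principal logit branch of a finite game has the same Zariski closure as an explicit exponential family, and that no other branch has a smaller closure (Theorem 4.2). This characterizes the games identified by their principal branch, with no genericity assumption (Theorem 4.3). The exceptions lie in finitely many explicit hyperplanes (Corollary 4.4).

**Second**, we find the number of populations that is necessary for every game and sufficient for almost every game (Theorem 4.5). For two players it is $\max(m_1,m_2)$, plus one if $m_1=m_2$.

**Third**, we show that color refinement gives the identified set of a zero-sum game exactly (Theorem 4.7).

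**Finally**, we identify almost every general-sum Markov game (Theorem 5.1). For zero-sum Markov games we obtain the exact number of populations and a reward-free formula for the ratio of two temperatures (Theorem 5.2).

These are identification results. We give an estimator with rate $N^{-1/2}$, but show that large games can require very many samples (Section 4.6).

## 2 Related Work

**Inverse Reinforcement Learning (IRL).** One entropy-regularized expert at a known temperature reveals a single-agent reward up to potential shaping (Ng et al., 1999; Cao et al., 2021). Changing the dynamics or the discount can remove that ambiguity (Cao et al., 2021; Rolland et al., 2022). Changing the temperature cannot. In a game, temperature also moves the opponents, and so changes the environment that each player faces.

**Inverse Game Theory.** Freihaut and Ramponi (2025) show that, without further structure, an observed QRE reveals only rewards averaged over the opponent's policy. They obtain identification for separable rewards. Bergerault et al. (2026) show that one fixed policy pair can be insufficient, and let a Stackelberg leader choose informative policies. Chui et al. (2023) estimate a scalar valuation together with the logit precision, using known payments to fix the scale. We use neither payoff structure nor intervention.

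**Econometrics of Games.** Standard identification arguments use observed variables that shift the opponents' behavior, together with a rank condition (Bajari et al., 2010). Multiple equilibria can serve the same purpose (Sweeting, 2009). Hoelzemann et al. (2024) identify utilities and error distributions from a series of different games. Using changes in noise level for identification goes back at least to Rigobon (2003), in linear models. We determine exactly when unobserved changes in noise produce the required rank in a game.

**Relation to prior QRE-based IGT.** We take the linearized equations from Liao et al. (2025) and the blind formulation from Virk et al. (2025). The common scale ambiguity described in the latter paper cannot be removed. We show when it is the only ambiguity, without features and beyond two-player zero-sum games.

**Transcendence and Color Refinement.** Our main tool is the theorem of Ax (1971). Its use to show that a Zariski closure is a translate of a torus is familiar in Diophantine geometry (see Pila, 2011). Toric varieties also arise in entropic linear programming (Sturmfels et al., 2024). Grohe et al. (2014) reduce linear programs by color refinement, and the easy half of Theorem 4.7(i) is an analogue of their reduction. Sontag (2002) bounds the number of experiments needed to distinguish distinguishable parameters of an analytic model. Our main task is to decide which games are distinguishable.

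## 3 Preliminaries: Entropy-Regularized Games

### 3.1 Normal-Form Games

There are $n\ge2$ players. Player $i$ has actions $\{1,\dots,m_i\}$, with $m_i\ge2$, and a payoff $u_i$ on the set $\mathcal A$ of action profiles. Put
$$D_i=\prod_{j\ne i}m_j,\qquad q=\sum_i(m_i-1),\qquad d=\sum_i(m_i-1)D_i .$$
Behavior depends only on the differences
$$\theta_{i,b}(a_{-i})=u_i(b,a_{-i})-u_i(1,a_{-i}),\qquad 2\le b\le m_i .$$
We call $\theta\in\mathbb R^d$ *the game*.

Let $\Pi$ be the set of fully mixed profiles and $\pi^0$ the uniform profile. Write $\pi_{-i}\in\mathbb R^{D_i}$ for the product distribution of the opponents of $i$. Define vectors in $\mathbb R^q$ by
$$F_\theta(\pi)_{i,b}=\langle\theta_{i,b},\pi_{-i}\rangle,\qquad y(\pi)_{i,b}=\log\frac{\pi_i(b)}{\pi_i(1)} .$$

**Quantal Response Equilibrium.** A profile $\pi\in\Pi$ is an *equilibrium at temperature* $\tau>0$ if
$$F_\theta(\pi)=\tau\,y(\pi).\tag{3.1}$$
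An *equilibrium* is a profile that satisfies (3.1) for some $\tau>0$.

Let $\sigma:\mathbb R^q\to\Pi$ be the inverse of $y$, and set $\chi(a)_{i,b}=\mathbf 1[a_i=b]$. Under $\sigma(y)$, the profile $a$ has probability $e^{\langle\chi(a),y\rangle}/Z(y)$, where $Z$ is the normalizer. Hence
$$Z(y)\,F_\theta(\sigma(y))=\sum_{a\in\mathcal A}e^{\langle\chi(a),y\rangle}F_\theta(a).\tag{3.2}$$

With $\beta=1/\tau$, the implicit function theorem gives a locally unique analytic solution of $y=\beta F_\theta(\sigma(y))$ through $(\beta,y)=(0,0)$. The *principal branch* is its part with $\beta>0$, continued as an analytic curve (McKelvey and Palfrey, 1995; Turocy, 2005).

A zero-sum game has $u_1=Q=-u_2$. It has a unique equilibrium $(\mu_\tau,\nu_\tau)$ at each temperature.

### 3.2 Markov Games

Fix a finite state space $\mathcal S$, a transition kernel $P$ and a discount $\gamma\in[0,1)$, all known. For rewards $r=(r_i)$ and a stationary profile $\pi\in\Pi^{\mathcal S}$, define
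$$Q_i=r_i+\gamma PV_i,\qquad V_i(s)=\mathbb E_{a\sim\pi(s)}Q_i(s,a)+\tau\mathcal H(\pi_i(s)),\tag{3.3}$$
where $\mathcal H$ is Shannon entropy. The profile is an equilibrium at temperature $\tau$ if each $\pi(s)$ satisfies (3.1) for the payoffs $Q_i(s,\cdot)$.

For zero-sum Markov games we follow the convention of Virk et al. (2025):
$$Q=r+\gamma PV,\qquad V(s)=\mu(s)^\top Q(s)\nu(s)+\tau\mathcal H(\mu(s))-\tau\mathcal H(\nu(s)).\tag{3.4}$$
The equilibrium at each temperature is then unique (see Cen et al., 2021).

## 4 Feature-Free Blind Inverse Game Theory in Normal-Form Games

### 4.1 Problem Formulation and Ambiguity

We observe equilibria $\pi^1,\dots,\pi^K$ of an unknown game $\theta$, played by $K$ populations at unknown temperatures $\boldsymbol\tau=(\tau_1,\dots,\tau_K)$. A pair $(\theta',\boldsymbol\tau')$ with positive temperatures *explains* the data if
$$F_{\theta'}(\pi^k)-\tau'_k\,y(\pi^k)=0,\qquad k=1,\dots,K.\tag{4.1}$$
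The data *identify the game* if every explanation is a positive multiple of $(\theta,\boldsymbol\tau)$. They then determine all best responses, all Nash equilibria and all temperature ratios.

Let $M$ be the $Kq\times(d+K)$ matrix of the linear system (4.1). Positivity of temperatures is an open condition, so identification is equivalent to $\dim\ker M=1$.

**Assumption 4.1 (Non-Uniformity).** The vector $g=F_\theta(\pi^0)$ is nonzero.

If this fails, the principal branch is the single point $\pi^0$ and cannot identify the game. If it holds, every equilibrium has $y(\pi)\ne0$ and $F_\theta(\pi)\neq0$, and has only one temperature.

Write $x\wedge x'$ for the vector of $2\times2$ minors of two vectors. Under Assumption 4.1, dropping the temperature coordinates maps $\ker M$ isomorphically onto
$$\mathcal N_\theta(\pi^1,\dots,\pi^K)=\{v\in\mathbb R^d:\ F_v(\pi^k)\wedge F_\theta(\pi^k)=0\text{ for all }k\}.\tag{4.2}$$

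**Typical Data.** A statement holds for *typical* equilibria if it holds whenever each $\pi^k$ avoids a finite set that depends on $\theta,\pi^1,\dots,\pi^{k-1}$. This happens almost surely if the temperatures are drawn in turn, independently, from an atomless law, whichever equilibrium each population then selects.

### 4.2 Rigidity of Logit Equilibria

Call a linear subspace $W\subseteq\mathbb R^q$ *invariant* if $F_\theta(\sigma(W))\subseteq W$. Intersections of invariant subspaces are invariant, so there is a smallest one, $W_\theta$. It contains $g$. Define the exponential family
$$\mathcal E_\theta=\sigma(W_\theta).$$
A *polynomial* will mean a real polynomial in the probabilities $\pi_i(b)$.

**Theorem 4.2 (Rigidity).** *For every finite game $\theta$:*

*(i) A polynomial that vanishes at infinitely many equilibria vanishes on all of $\mathcal E_\theta$. It is enough that it vanish at $B$ equilibria, where $B$ depends only on its degree and on $m_1,\dots,m_n$.*

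*(ii) The principal branch lies in $\mathcal E_\theta$.*

*Under Assumption 4.1, every nontrivial arc of the principal branch therefore satisfies exactly the same polynomial identities as $\mathcal E_\theta$.*

*Proof Sketch (Appendix C.1).* Equation (3.1) expresses all the log-ratios rationally in terms of the probabilities and one more function, $\tau$. Ax's theorem says that one more function is the least possible. Equality in Ax's bound leaves no relations beyond the integer linear ones among the log-ratios. ∎

### 4.3 Identifiability Conditions

Define
$$\mathcal N_\theta=\{v\in\mathbb R^d:\ F_v\wedge F_\theta=0\text{ on }\mathcal E_\theta\}.$$

**Theorem 4.3 (Identifiability Without Features).** *There is a number $K_0$, depending only on $m_1,\dots,m_n$, such that the following are equivalent for every game satisfying Assumption 4.1.*

*(a) Some finite set of equilibria on the principal branch identifies the game.*

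*(b) Any $K_0$ distinct equilibria, on any branches, identify the game.*

*(c) $\mathcal N_\theta=\mathbb R\theta$.*

*In all cases, the games that explain $K_0$ distinct equilibria on the principal branch form a nonempty open cone in $\mathcal N_\theta$. For rational payoffs, Algorithm 1 computes $\mathcal N_\theta$ in time polynomial in the size of the payoff table.*

*Proof Sketch (Appendix C.2).* Apply Theorem 4.2 to the minors in (4.2). ∎

Condition (c) can fail. In a symmetric $2\times2$ game with $g\ne0$, the space $W_\theta$ is the diagonal, and $\mathcal N_\theta$ contains every symmetric game. Failure always requires an arithmetic coincidence among the payoffs.

**Corollary 4.4 (Explicit Conditions).** *Assumption 4.1 and conditions (a)–(c) hold in each of the following cases.*

1. *$\langle k,g\rangle\ne0$ for every nonzero $k\in\{-2,\dots,2\}^q$.*
2. *$n=2$, and the $m_1m_2$ numbers $u_1(a_1,\pi^0_2)+u_2(\pi^0_1,a_2)$ are distinct.*

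### 4.4 The Number of Populations

**Theorem 4.5 (Exact Threshold).** *Let*
$$K^*=\max\left\{\max_iD_i,\ \left\lceil\frac{d-1}{q-1}\right\rceil\right\}.$$
*No game is identified by fewer than $K^*$ equilibria. Lebesgue-almost every game is identified by $K^*$ typical equilibria.*

*Proof Sketch (Appendix C.3).* Necessity is a dimension count. For sufficiency, we construct a system of maximal rank from freely chosen profiles. Theorem 4.2 transfers this rank to actual equilibria. ∎

For example, four populations identify almost every $3\times3$ bimatrix game, and six identify almost every $2\times2\times2$ game. The players within a population need not share a temperature.

**Corollary 4.6 (Player-Specific Temperatures).** *Suppose the populations' temperature vectors are drawn in turn, independently, from a law with a density on $(0,\infty)^n$. Let $m_i\ge3$ and $K\ge D_i+(D_i-1)/(m_i-2)$. For almost every game, the payoff differences and temperatures of player $i$ are almost surely identified up to one common scale.*

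### 4.5 Zero-Sum Games and Partial Identification

Now suppose the game is known to be zero-sum, so that only zero-sum explanations count.

A partition of the rows of $Q$ together with a partition of its columns is *equitable* if two conditions hold. Rows in the same class have equal sums over each column class. Columns in the same class have equal sums over each row class. *Color refinement* finds the coarsest equitable pair: it starts with one class on each side and repeatedly splits classes according to these sums. Let $p_1$ and $p_2$ be the final numbers of row and column classes.

**Theorem 4.7 (Color Refinement Decides Identifiability).** *Let $Q$ be any real matrix satisfying Assumption 4.1.*

*(i) The strategies $\mu_\tau$, $\tau>0$, span exactly the vectors that are constant on row classes. The same holds for $\nu_\tau$ and column classes.*

*(ii) For $K\ge2$ typical equilibria, the zero-sum explanations are exactly the pairs $(cQ+\alpha\mathbf 1\mathbf 1^\top+E,\ c\boldsymbol\tau)$. Here $c>0$, $\alpha\in\mathbb R$, and $E$ ranges over a linear space of dimension*
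$$\big(m_1-\min\{K,p_1\}\big)\big(m_2-\min\{K,p_2\}\big).$$

*(iii) The equilibria of $Q$ determine it up to a positive affine transformation if and only if $p_1=m_1$ or $p_2=m_2$.*

*Proof Sketch (Appendix C.4).* By rigidity, all linear relations among the $\mu_\tau(a)$ come from ties between actions. Ties that persist at every temperature form an equitable partition. ∎

In particular, every matrix with distinct row sums is identifiable.

### 4.6 Estimation and Finite-Sample Guarantees

Suppose we see $N$ independent plays from each population. Form $\hat M$ from the empirical frequencies, and let $\hat z$ be a unit vector minimizing $\|\hat Mz\|_2$. Let $z^*$ be $(\theta,\boldsymbol\tau)$ scaled to unit length.

**Proposition 4.8 (Finite Sample Bound).** *Suppose $\pi^1,\dots,\pi^K$ identify the game and all $\pi_i^k(b)\ge\xi$. Put*
$$\lambda=\min\{\|Mw\|_2:w\perp z^*,\ \|w\|_2=1\}>0,\qquad \epsilon=\sqrt{\frac{\log(4Kq/\delta)}{2N}} .$$
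*If $\epsilon\le\xi/2$, then with probability at least $1-\delta$,*
$$\min_\pm\|\pm\hat z-z^*\|_2\le\frac{2\sqrt2}{\lambda}\left(2q\sqrt K+\frac{4\sqrt q}{\xi}\right)\epsilon .$$

**Remark 4.9 (Conditioning).** The dependence on the instance cannot be replaced by a polynomial in the size of the game. There is a bounded, identifiable $m\times m$ zero-sum game, and a perturbation of unit size that is not an affine change, such that telling them apart at temperatures $\tau\ge1$ takes $\Omega((m-1)!)$ plays. Appendix C.5 proves this and the proposition.

## 5 Extension to Markov Games

### 5.1 General-Sum Games

We now observe each population's policies at all states. Call a reward *nonstrategic* if, against any stationary opponents, each player's unregularized value at each state is independent of that player's own stationary policy. Potential shaping terms $\Phi_i(s)-\gamma P\Phi_i(s,a)$ are examples. Adding a nonstrategic reward changes no best response to stationary opponents at any temperature, so it cannot be detected.

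**Theorem 5.1 (Identifiability in Markov Games).** *Fix any $P$ and $\gamma$, and let $K=n|\mathcal S||\mathcal A|$. Draw $\tau_1,\dots,\tau_K$ in turn, independently, from a law with a density, and let each population then select any equilibrium at its temperature. For almost every reward $r$, almost surely, every explanation of the data has the form*
$$r'=cr+r^0,\qquad \boldsymbol\tau'=c\boldsymbol\tau,$$
*with $c>0$ and $r^0$ nonstrategic.*

*Proof Sketch (Appendix D.1).* The value functions add $n|\mathcal S|$ unknown functions to the transcendence count. Applying Ax's theorem to log-probabilities instead of log-ratios gains exactly $n|\mathcal S|$ in return. ∎

We do not claim that this value of $K$ is optimal.

### 5.2 Zero-Sum Games

Consider equilibria $(\mu_k,\nu_k)$ under (3.4). Let $\langle f\rangle_{jk}$ be the expected discounted sum of $f$ under $(\mu_j,\nu_k)$, from a uniformly random initial state. Define
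$$\begin{aligned}
h&=\langle\mathcal H(\mu_1)-\mathcal H(\nu_2)\rangle_{12}-\langle\mathcal H(\mu_2)-\mathcal H(\nu_1)\rangle_{21},\\
\kappa_1&=\langle \mathrm{KL}(\mu_2\|\mu_1)\rangle_{21}+\langle \mathrm{KL}(\nu_2\|\nu_1)\rangle_{12},\\
\kappa_2&=\langle \mathrm{KL}(\mu_1\|\mu_2)\rangle_{12}+\langle \mathrm{KL}(\nu_1\|\nu_2)\rangle_{21}.
\end{aligned}$$
These quantities are computed from the policies, $P$ and $\gamma$ alone.

**Theorem 5.2 (Zero-Sum Markov Games).** *Fix any $P$ and $\gamma$.*

*(i) For every reward, two different equilibria satisfy*
$$\frac{\tau_1}{\tau_2}=\frac{h+\kappa_2}{h-\kappa_1},$$
*and the denominator is nonzero.*

*(ii) If $K$ equilibria are not all equal, their zero-sum explanations are exactly*
$$r'=cr+\Phi-\gamma P\Phi+E,\qquad\boldsymbol\tau'=c\boldsymbol\tau,$$
*where $c>0$, $\Phi\in\mathbb R^{\mathcal S}$, and $E(s)\nu_k(s)=0$ and $E(s)^\top\mu_k(s)=0$ for all $s,k$.*

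*(iii) Fewer than $\min(m_1,m_2)$ equilibria never identify $(r,\boldsymbol\tau)$ up to scale and shaping. For any $\min(m_1,m_2)$ distinct temperatures, the equilibria do so for almost every reward.*

*Proof Sketch (Appendix D.2).* The return of one population's maximizer against another population's minimizer can be computed from either equilibrium. Comparing the two computations eliminates the reward. ∎

## 6 Conclusion

Differences in rationality between populations can replace prior knowledge of the payoffs, even when those differences are not observed. For almost every game, passively observed logit equilibria determine every best response to a stationary opponent. In normal-form games, the exceptions on the principal branch can be recognized in polynomial time. Two questions remain open: the exact number of populations for general-sum Markov games, and which games can be recovered from polynomially many plays.

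## Appendix A Algorithms

**Algorithm 1 (Computing $W_\theta$ and $\mathcal N_\theta$).**

1. Set $W=\{0\}$.
2. Color each $a\in\mathcal A$ by the restriction of the linear form $\langle\chi(a),\cdot\rangle$ to $W$.
3. Replace $W$ by the span of the vectors $\sum_{a\in C}F_\theta(a)$, one for each color class $C$. If $W$ changed, return to Step 2.
4. Color each pair $(a,a')$ by the restriction of $\langle\chi(a)+\chi(a'),\cdot\rangle$ to $W$.
5. Return $W$, and the space of all $v$ such that $\sum_{(a,a')\in C}F_v(a)\wedge F_\theta(a')=0$ for every class $C$ of pairs.

## Appendix B Background and Derivations

**Theorem B.1 (Ax, 1971, Theorem 3).** Let $f_1,\dots,f_\ell$, with $\ell\ge1$, be real analytic functions on an open interval. Suppose no nontrivial rational linear combination of them is constant. Then
$$\operatorname{trdeg}_{\mathbb R}\mathbb R(f_1,\dots,f_\ell,e^{f_1},\dots,e^{f_\ell})\ge\ell+1 .$$

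**Theorem B.2 (Wilkie, 1996; van den Dries and Miller, 1994; van den Dries, 1998).** The real field with exponentiation is o-minimal and has analytic cell decomposition. Consequently, every infinite definable set contains a nonconstant analytic arc, and the finite members of a definable family have bounded cardinality.

We also use two elementary facts. *Independence of exponentials* says that the exponentials of distinct linear forms on a real vector space are linearly independent. A nonzero analytic function on a connected analytic manifold vanishes only on a null set.

**Lemma B.3.** *The equilibrium of a zero-sum matrix or Markov game is analytic in the payoffs and in $\tau>0$.*

*Proof.* For a matrix game, the Jacobian of $y\mapsto\tau y-F_\theta(\sigma(y))$ is $(\tau\Sigma^{-1}-S)\Sigma$. Here $\Sigma$ is the symmetric positive definite Jacobian of $y\mapsto(\pi_i(b))_{b\ge2}$. The matrix $S$ has off-diagonal blocks $\tilde Q$ and $-\tilde Q^\top$ and zero diagonal blocks, where $\tilde Q_{ab}=Q_{ab}-Q_{a1}-Q_{1b}+Q_{11}$. Since $S$ is skew-symmetric, the Jacobian is invertible, and the implicit function theorem applies.

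For a Markov game, $V$ is the fixed point of the map that sends $V$ to the regularized values of the matrices $(r+\gamma PV)(s)$. This map is analytic and is a $\gamma$-contraction in the sup norm. The implicit function theorem applies again. ∎

## Appendix C Proofs for Normal-Form Games

### C.1 Proof of Theorem 4.2 (Rigidity)

**Reduction to an arc.** Let $p$ be a polynomial. The equilibria at which $p$ vanishes form a definable set. For fixed degree, these sets form a definable family indexed by $\theta$ and the coefficients of $p$. By Theorem B.2 there is a $B$ such that any member with at least $B$ points contains a nonconstant analytic arc $\pi(t)$.

Shrink the arc so that it avoids $\pi^0$, and put $y(t)=y(\pi(t))$. Its temperature $\tau(t)=\langle F_\theta(\pi(t)),y(t)\rangle/\|y(t)\|^2$ is then analytic and positive.

**Integer coordinates.** Let
$$\Lambda=\{k\in\mathbb Z^q:\langle k,y(t)\rangle\text{ is constant}\}.$$
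The quotient $\mathbb Z^q/\Lambda$ is torsion-free. So $\mathbb Z^q$ has a basis $k_1,\dots,k_q$ whose last $q-\ell$ members form a basis of $\Lambda$. The arc is nonconstant, so $\ell\ge1$.

Put $f_j=\langle k_j,y(t)\rangle$. Then $f_1,\dots,f_\ell$ satisfy the hypothesis of Theorem B.1, and $f_{\ell+1},\dots,f_q$ are constants.

**Transcendence count.** Let $\mathbb K=\mathbb R(e^{f_1},\dots,e^{f_\ell})$. Every coordinate of $y(t)$ is an integer combination of the $f_j$, so every coordinate of $\pi(t)$ lies in $\mathbb K$. By (3.1),
$$\tau f_j=\langle k_j,F_\theta(\pi(t))\rangle\in\mathbb K,\qquad j=1,\dots,q.\tag{C.1}$$
Thus $\mathbb K(\tau)$ contains all $f_j$ and all $e^{f_j}$. By Theorem B.1 its transcendence degree is at least $\ell+1$. It is generated by $\ell+1$ functions, so
$$e^{f_1},\dots,e^{f_\ell},\tau\quad\text{are algebraically independent over }\mathbb R.\tag{C.2}$$

If one of the constants $f_j$, $j>\ell$, were nonzero, then (C.1) would give $\tau\in\mathbb K$, contradicting (C.2). Hence $y(t)$ lies in the linear subspace $L=\Lambda^\perp$.

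**Identities extend to $\sigma(L)$.** Let $p'$ be any polynomial that vanishes on the arc. For $y\in L$, the function $Z(y)^{\deg p'}p'(\sigma(y))$ is a Laurent polynomial in $e^{\langle k_1,y\rangle},\dots,e^{\langle k_\ell,y\rangle}$. By (C.2), this Laurent polynomial is zero. So $p'$ vanishes on $\sigma(L)$.

**Invariance.** For $k\in\Lambda$, the polynomial $\langle k,F_\theta(\pi)\rangle$ equals $\tau\langle k,y\rangle=0$ on the arc. It therefore vanishes on $\sigma(L)$. This shows that $L$ is invariant, so $W_\theta\subseteq L$. Taking $p'=p$ proves (i).

**The principal branch.** The map $y\mapsto F_\theta(\sigma(y))$ sends $W_\theta$ to itself. The implicit function theorem therefore solves $y=\beta F_\theta(\sigma(y))$ inside $W_\theta$ for small $\beta$. By local uniqueness, this solution is the principal branch. Membership in $W_\theta$ persists under analytic continuation, which proves (ii).

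Finally, $y=\beta g+O(\beta^2)$, so the branch is nonconstant when $g\neq0$. ∎

### C.2 Proofs of Theorem 4.3 and Corollary 4.4

**The equivalence.** Let $K_0$ be a bound $B$ from Theorem 4.2 valid for all degrees up to $2n$. Take any $K_0$ distinct equilibria. If $v$ belongs to the space (4.2), each coordinate of $F_v\wedge F_\theta$ vanishes at these equilibria, and hence on $\mathcal E_\theta$. Therefore
$$\mathcal N_\theta(\pi^1,\dots,\pi^{K_0})\subseteq\mathcal N_\theta .$$
This gives (c)⇒(b). The principal branch is infinite, so (b)⇒(a). For any set of equilibria on the principal branch, Theorem 4.2(ii) gives the reverse inclusion, so (a)⇒(c).

For $K_0$ distinct equilibria on the principal branch, the two spaces are thus equal. A member explains the data exactly when its implied temperatures are positive. This condition defines an open cone containing $\theta$.

**The algorithm.** By (3.2) and independence of exponentials, a linear form annihilates $F_\theta(\sigma(W))$ exactly when it annihilates every class sum in Step 3. So Step 3 replaces $W$ by $\operatorname{span}F_\theta(\sigma(W))$.

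This operation preserves inclusions. Starting from $\{0\}$, its iterates increase and stay inside $W_\theta$. After at most $q$ changes they reach an invariant subspace, which must be $W_\theta$. Next,
$$Z(y)^2\,(F_v\wedge F_\theta)(\sigma(y))=\sum_{a,a'}e^{\langle\chi(a)+\chi(a'),y\rangle}F_v(a)\wedge F_\theta(a').\tag{C.3}$$
By independence of exponentials, Step 5 returns $\mathcal N_\theta$. Every $W$ is spanned by subset sums of the input vectors $F_\theta(a)$, so all steps have polynomial bit complexity. ∎

**Proof of Corollary 4.4.** In both cases every coordinate of $g$ is nonzero. Let $v\in\mathcal N_\theta$. Then $F_v\wedge F_\theta$ vanishes on $\sigma(\mathbb Rg)$.

In Case 1, distinct exponent vectors in (C.3) have distinct inner products with $g$. After collecting terms, all coefficients therefore vanish, and $F_v\wedge F_\theta=0$ on $\Pi$.

In Case 2, the hypothesis says that the numbers $\langle\chi(a),g\rangle$ are distinct. A minor that pairs a coordinate of player 1 with one of player 2 is bilinear in $(\pi_1,\pi_2)$. Multiplied by $Z$, it is a combination of the functions $e^{\langle\chi(a),y\rangle}$. So all such minors vanish on $\Pi$.

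In either case, near $\pi^0$ all the ratios $F_v(\pi)_{i,b}/F_\theta(\pi)_{i,b}$ equal one function $\rho(\pi)$. The ratios of player $i$ do not involve $\pi_i$. So $\rho$ is independent of each $\pi_i$, and is constant. Then $F_{v-\rho\theta}$ vanishes on an open subset of $\Pi$, which gives $v=\rho\theta$. ∎

### C.3 Proofs of Theorem 4.5 and Corollary 4.6

**Necessity.** If $\dim\ker M=1$, then $Kq\ge d+K-1$. If $K<D_i$, choose $v_{i,2}\ne0$ orthogonal to every $\pi^k_{-i}$, and set the other blocks of $v$ to zero. Then $(v,0)\in\ker M$ is not a multiple of $(\theta,\boldsymbol\tau)$. So identification requires $K\ge K^*$.

**A system of maximal rank.** Let $K=K^*$, and note that $K\geq2$. Product distributions span $\mathbb R^{D_i}$. We can therefore choose $x^1,\dots,x^K\in\Pi$ such that, for each $i$, any $D_i$ of the vectors $x^k_{-i}$ are linearly independent. This only requires avoiding the zeros of finitely many nonzero polynomials.

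By the definition of $K^*$,
$$K-D_i\ge0,\qquad \sum_{(i,b)}(K-D_i)=Kq-d\ge K-1 .$$
An interval of $K-D_i+1$ integers contains $K-D_i$ consecutive pairs. So there are intervals $I_{i,b}\subseteq\{1,\dots,K\}$ of size $K-D_i+1$ such that every pair $\{k,k+1\}$ lies in one of them.

Let $\vartheta_{i,b}\neq0$ be orthogonal to the $D_i-1$ vectors $x^k_{-i}$ with $k\notin I_{i,b}$. It is unique up to scale, and it is not orthogonal to $x^k_{-i}$ for any $k\in I_{i,b}$. In particular, $F_\vartheta(x^k)\ne0$ for all $k$.

Suppose $F_v(x^k)\wedge F_\vartheta(x^k)=0$ for all $k$, and write $F_v(x^k)=\rho_kF_\vartheta(x^k)$. Then $v_{i,b}$ is orthogonal to the same $D_i-1$ vectors as $\vartheta_{i,b}$. Hence $v_{i,b}=c_{i,b}\vartheta_{i,b}$, and $\rho_k=c_{i,b}$ for $k\in I_{i,b}$. The intervals link all consecutive indices, so all these numbers agree, and $v\in\mathbb R\vartheta$.

Thus the linear map $v\mapsto(F_v(\pi^k)\wedge F_\theta(\pi^k))_k$ has a minor $\Delta(\theta;\pi^1,\dots,\pi^K)$ of order $d-1$ that is nonzero at $(\vartheta;x^1,\dots,x^K)$.

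**Transfer to equilibria.** For almost every $\theta$, we have $\Delta(\theta;x^1,\dots,x^K)\ne0$, and the coordinates of $g$ are linearly independent over $\mathbb Q$. Fix such a game.

Let $p$ be a polynomial that is not identically zero on $\Pi$. Then $Z(y)^{\deg p}p(\sigma(y))$ is a nonzero combination of functions $e^{\langle k,y\rangle}$ with $k\in\mathbb Z^q$. The numbers $\langle k,g\rangle$ are distinct, so $p$ is not identically zero on $\sigma(\mathbb Rg)\subseteq\mathcal E_\theta$. By Theorem 4.2,
$$p\text{ vanishes at only finitely many equilibria.}\tag{C.4}$$

Now replace $x^1,\dots,x^K$ by equilibria $\pi^1,\dots,\pi^K$, one at a time. By (C.4), at each step all but finitely many choices keep $\Delta$ nonzero. At the end, the space (4.2) is one-dimensional. ∎

**Proof of Corollary 4.6.** The bound on $K$ says that $K\ge D_i$ and $(m_i-1)(K-D_i)\ge K-1$. The construction above, using only the coordinates of player $i$, therefore gives a nonzero minor of order $(m_i-1)D_i-1$. Multiply it by $\prod_kF_\theta(\pi^k)_{i,2}$. Whenever this polynomial is nonzero at the data, player $i$ is identified. For almost every $\theta$ it is not identically zero on $\Pi^K$, and $g$ has rationally independent coordinates.

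An equilibrium at the temperature vector $\tau\cdot(c_1,\dots,c_n)$ is an equilibrium of the game $(\theta_j/c_j)_j$ at temperature $\tau$. For almost every $c$, the vector $(g_j/c_j)_j$ has rationally independent coordinates, so (C.4) applies to that game. The temperature vectors that admit an equilibrium with $p=0$ thus meet almost every ray in a finite set. They form a $\sigma$-compact set, which is null by Fubini's theorem. The replacement argument now applies almost surely. ∎

### C.4 Proof of Theorem 4.7 (Color Refinement)

**(i)** By Lemma B.3 and uniqueness, every equilibrium lies on the principal branch. Write $a\sim a'$ if $\mu_\tau(a)=\mu_\tau(a')$ for all $\tau$, and define $\sim$ on columns in the same way.

By Theorem 4.2, the equilibria and $\mathcal E_\theta$ satisfy the same linear relations. On $\mathcal E_\theta$ we have $\mu(a)\propto e^{y_{1,a}}$, with $y_{1,1}=0$. The forms $y_{1,a}$ and $y_{1,a'}$ agree on $W_\theta$ exactly when $a\sim a'$. By independence of exponentials, a vector is orthogonal to every $\mu_\tau$ exactly when it sums to zero on each class. So the $\mu_\tau$ span the space $U_1$ of class-constant vectors. Likewise the $\nu_\tau$ span the corresponding space $U_2$.

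If $a\sim a'$, then (3.1) shows that $Q(a,\cdot)-Q(a',\cdot)$ is orthogonal to every $\nu_\tau$. It is therefore orthogonal to the indicator of each column class. The same holds for columns, so $\sim$ is equitable.

Conversely, take any equitable pair of partitions. The logit response map preserves the compact convex set of strategy pairs that are constant on its classes. By Brouwer's theorem this set contains an equilibrium at each temperature, and that equilibrium is unique. So the pair refines $\sim$. Thus $\sim$ is the coarsest equitable pair.

**(ii)** Suppose the first $k-1$ row strategies do not span $U_1$. Choose a linear form that vanishes on them but not on $U_1$. By Theorem 4.2 it vanishes at finitely many equilibria. So typical row strategies span a space of dimension $\min\{K,p_1\}$, and similarly for columns.

Apply Theorem 5.2(ii) with one state and $\gamma=0$; its proof does not use the present theorem. The matrix $E$ ranges over $\operatorname{span}(\mu_k)^\perp\otimes\operatorname{span}(\nu_k)^\perp$, which has the stated dimension.

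**(iii)** Sufficiency follows from (ii). If $p_1<m_1$ and $p_2<m_2$, choose $0\ne E\in U_1^\perp\otimes U_2^\perp$. Then $Q+E$ has the same equilibrium as $Q$ at every temperature. Suppose $Q+E=cQ+\alpha\mathbf 1\mathbf 1^\top$. Equation (3.1) at one equilibrium forces $c=1$. Then $\alpha=\mu_\tau^\top E\nu_\tau=0$, so $E=0$, a contradiction. ∎

### C.5 Proofs of Proposition 4.8 and Remark 4.9

There are at most $2Kq$ empirical frequencies. By Hoeffding's inequality, all have error at most $\epsilon$ with probability at least $1-\delta$. On this event $\|\hat\pi^k_{-i}-\pi^k_{-i}\|_2\le\sum_j\|\hat\pi_j^k-\pi_j^k\|_1\le2q\epsilon$, and each log-ratio has error at most $4\epsilon/\xi$. The block structure of $M$ gives
$$\|\hat M-M\|_{op}\le\eta:=\big(2q\sqrt K+4\sqrt q/\xi\big)\epsilon .$$
Hence $\|M\hat z\|\le\|\hat M\hat z\|+\eta\le\|\hat Mz^*\|+\eta\le2\eta$. The component of $\hat z$ orthogonal to $z^*$ has norm at most $2\eta/\lambda$. The distance from $z^*$ to the nearer of $\pm\hat z$ is at most $\sqrt2$ times that norm. ∎

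For the remark, take distinct $f_1,\dots,f_m\in[-1,1]$ and $Q(a,b)=f_a-f_b$. This matrix has distinct row sums, and $\mu_\tau=\nu_\tau\propto e^{f/\tau}$. Choose $w$ with $\|w\|_\infty=1$ and $\sum_aw_af_a^j=0$ for $0\le j\le m-2$. For $\tau\ge1$, Taylor's theorem gives $|w^\top\mu_\tau|\le e^2/(m-1)!$.

Let $E=ww^\top$, which is orthogonal to both $Q$ and $\mathbf 1\mathbf 1^\top$. Let $(\mu',\nu')$ be the equilibrium of $Q+E$ at temperature $\tau$. Let $J$ be the symmetrized KL divergence between the two distributions of play. Subtracting the equilibrium equations and pairing with the differences of strategies gives
$$\tau J=(\mu'-\mu_\tau)^\top E\nu_\tau-(\nu'-\nu_\tau)^\top E^\top\mu_\tau\le\frac{4e^2}{(m-1)!}.$$
The chain rule and Pinsker's inequality give the claimed lower bound. ∎

## Appendix D Proofs for Markov Games

### D.1 Proof of Theorem 5.1 (General-Sum Games)

**The equations.** Let $F_r(\pi)\in\mathbb R^{|\mathcal S|q}$ collect the differences $Q_i(s,b,\pi_{-i})-Q_i(s,1,\pi_{-i})$, computed from (3.3) without the entropy term. It is linear in $r$, and rational in $\pi$ with no poles on $\Pi^{\mathcal S}$. For fixed $\pi$ the map $r\mapsto F_r(\pi)$ is onto, because $r\mapsto Q$ is a linear bijection.

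The equilibrium condition is
$$F_r(\pi)=\tau Y(\pi).\tag{D.1}$$
Here $Y(\pi)$ is $y(\pi)$ minus the corresponding differences of $\gamma P(I-\gamma P^\pi)^{-1}\mathcal H(\pi_i)$, and $P^\pi$ is the state transition matrix under $\pi$. The function $Y$ is analytic and does not depend on $r$.

Near the uniform profile, $\mathcal H(\pi_i(s))=\log m_i+O(\|y\|^2)$, and constants contribute nothing to the differences. Therefore
$$Y=y+O(\|y\|^2).\tag{D.2}$$

**Generic equilibria have no integer relations.** By surjectivity, the solutions $(r,\tau,\pi)$ of (D.1) form an analytic affine bundle $\mathcal M$ over $(0,\infty)\times\Pi^{\mathcal S}$. So $\mathcal M$ is a connected analytic manifold with the same dimension as the space of pairs $(r,\tau)$.

Let $\mathsf D=\det\partial_y(F_r-\tau Y)$. Where $\mathsf D\ne0$, the nearby equilibria of $r$ form one analytic arc $\pi(\tau)$. Let $k\ne0$ be an integer vector indexed by all triples $(s,i,b)$, now including $b=1$, and put
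$$\varphi_k(\pi)=\sum_{s,i,b} k_{s,i,b}\log\pi_i(b\mid s).$$
By Cramer's rule, $\psi_k=\mathsf D\cdot\frac{d}{d\tau}\varphi_k(\pi(\tau))$ extends analytically to $\mathcal M$.

We claim that $\mathsf D\psi_k$ is not identically zero. The function $\varphi_k\circ\sigma$ is unbounded, hence nonconstant. Let $T$ be the first nonzero homogeneous term of positive degree, say $j$, in its Taylor series at $y=0$. Choose $w$ with $T(w)\neq0$, and choose $r$ with $F_r(\pi^0)=w$.

By (D.2), this reward has equilibria $y=\beta w+O(\beta^2)$ for small $\beta=1/\tau$, and $\mathsf D\ne0$ along them. On this arc,
$$\varphi_k=\text{const}+\beta^jT(w)+O(\beta^{j+1}),$$
which is nonconstant. This proves the claim.

Call a point of $\mathcal M$ *good* if $\mathsf D\psi_k\ne0$ there for every $k\ne0$. The other points form a null set. Its projection to $(r,\tau)$ is null, because the projection is a smooth map between manifolds of equal dimension. By Fubini's theorem, almost every $r$ has the following property: for almost every $\tau$, all equilibria at $\tau$ are good. Fix such an $r$, and require also that every coordinate of $F_r(\pi^0)$ be nonzero.

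**Good arcs satisfy no polynomial identity.** On the arc through a good point, the $|\mathcal S|(q+n)$ functions $\log\pi_i(b\mid s)$ satisfy the hypothesis of Theorem B.1. At equilibrium,
$$\tau\log\pi_i(b\mid s)=(r_i+\gamma PV_i)(s,b,\pi_{-i})-V_i(s).$$
So these logarithms lie in the field generated by $\pi$, $\tau$ and the $n|\mathcal S|$ functions $V_i(s)$. Theorem B.1 gives
$$|\mathcal S|(q+n)+1\le\operatorname{trdeg}_{\mathbb R}\mathbb R(\pi)+1+n|\mathcal S| .$$
Thus the $|\mathcal S|q$ free coordinates of $\pi$ are algebraically independent along the arc.

Let $p$ be a nonzero rational function on $\Pi^{\mathcal S}$ with no poles there. Its zeros on each such arc are isolated. The good pairs $(\tau,\pi)$ with $p(\pi)=0$ therefore form a discrete, hence countable, set. We conclude:
$$\text{for almost every }\tau,\ p\text{ is nonzero at every equilibrium at }\tau.\tag{D.3}$$

**Proportional rewards.** Suppose the block of player $i$ in $F_v(\pi)$ vanishes, for some reward $v$ and profile $\pi$. Then that player's unregularized value $U$ satisfies
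$$(v_i+\gamma PU)(s,b,\pi_{-i})=U(s)\qquad\text{for all }s,b .$$
So $U$ is also the value of every other policy $\pi_i'$ against $\pi_{-i}$, and the block vanishes at $(\pi'_i,\pi_{-i})$. In particular, $F_v\equiv0$ implies that $v$ is nonstrategic. Opponents without full support are covered by continuity.

Let $\mathcal N_r=\{v:F_v\wedge F_r\equiv0\}$, and take $v\in\mathcal N_r$. On a product neighborhood of $\pi^0$ where no coordinate of $F_r$ vanishes, we have $F_v=\rho F_r$ for a function $\rho$. Fix $\pi$ there, and apply the previous paragraph to the reward $v-\rho(\pi)r$. It gives $\rho(\pi_i',\pi_{-i})=\rho(\pi)$ for every $i$. So $\rho$ is a constant $c$, and $F_{v-cr}\equiv0$ by analyticity.

**Conclusion.** Let $\mathcal N^k\supseteq\mathcal N_r$ be the space of rewards $v$ with $F_v\wedge F_r=0$ at $\pi^1,\dots,\pi^k$. If $\mathcal N^k\ne\mathcal N_r$, choose $v\in\mathcal N^k\setminus\mathcal N_r$, and apply (D.3) to a nonzero coordinate of $F_v\wedge F_r$. Almost surely $v\notin\mathcal N^{k+1}$, so the dimension drops. Since $\dim\mathcal N^0=K$, we have $\mathcal N^K=\mathcal N_r$ almost surely. By (D.3), all $F_r(\pi^k)$ are also almost surely nonzero.

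Any explanation satisfies $F_{r'}(\pi^k)=(\tau_k'/\tau_k)F_r(\pi^k)$. Hence $r'\in\mathcal N_r$, and $F_{r'-cr}\equiv0$ for some $c$. It follows that $r'-cr$ is nonstrategic, that $\tau'_k=c\tau_k$ for all $k$, and that $c>0$. ∎

### D.2 Proof of Theorem 5.2 (Zero-Sum Games)

**(i)** Let $Q_1,V_1$ be the value functions of the first equilibrium. At each state, the Gibbs variational identity gives
$$\begin{aligned}
\mu_2^\top Q_1\nu_1+\tau_1\mathcal H(\mu_2)-\tau_1\mathcal H(\nu_1)&=V_1-\tau_1\mathrm{KL}(\mu_2\|\mu_1),\\
\mu_1^\top Q_1\nu_2+\tau_1\mathcal H(\mu_1)-\tau_1\mathcal H(\nu_2)&=V_1+\tau_1\mathrm{KL}(\nu_2\|\nu_1).
\end{aligned}$$
Substitute $Q_1=r+\gamma PV_1$. Apply $\langle\cdot\rangle_{21}$ to the first line and $\langle\cdot\rangle_{12}$ to the second. In both, the value terms telescope to the average of $V_1$ over initial states. Subtracting gives
$$\langle r\rangle_{12}-\langle r\rangle_{21}+\tau_1h=\tau_1\kappa_1 .$$
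Exchanging the two equilibria gives
$$\langle r\rangle_{21}-\langle r\rangle_{12}-\tau_2h=\tau_2\kappa_2 .$$
Adding these, we obtain $\tau_1(h-\kappa_1)=\tau_2(h+\kappa_2)$.

The two brackets differ by $\kappa_1+\kappa_2$. This is positive, because the equilibria differ and every state has positive initial probability. So the brackets are not both zero, and hence neither is.

**(ii)** Part (i) determines the temperature ratio of any two different equilibria. Since the equilibria are not all equal, every explanation has $\boldsymbol\tau'=c\boldsymbol\tau$. Rescale so that $c=1$.

Put $v=r'-r$ and $U_k=V'_k-V_k$. At each state, the matrices $Q'_k(s)$ and $Q_k(s)$ have the same equilibrium at the same temperature. Their difference is $(v+\gamma PU_k)(s)$. Hence
$$(v+\gamma PU_k)(s)\,\nu_k(s)=U_k(s)\mathbf 1,\qquad (v+\gamma PU_k)(s)^\top\mu_k(s)=U_k(s)\mathbf 1 .\tag{D.4}$$
Both vectors are constant by (3.1), and the constant is $U_k(s)$ by (3.4).

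Compute $\mu_j(s)^\top v(s)\nu_k(s)$ from the first equation for $k$, and again from the second equation for $j$. This gives
$$(I-\gamma P^{\mu_j,\nu_k})(U_k-U_j)=0 .$$
The matrix is invertible, so all $U_k$ equal one function $\Phi$. By (D.4), $E=v+\gamma P\Phi-\Phi$ has the stated properties.

Conversely, given such $\Phi$ and $E$, the functions $V_k+\Phi$ and $Q_k+\Phi+E$ satisfy (3.4) and the equilibrium conditions for $r+\Phi-\gamma P\Phi+E$. This direction holds for any collection of equilibria.

**(iii)** If $K<\min(m_1,m_2)$, there is a nonzero admissible $E$. It is not a shaping term. Indeed, $E=\Phi-\gamma P\Phi$ would give $(I-\gamma P^{\mu_1,\nu_1})\Phi=0$, and hence $\Phi=0$ and $E=0$. So identification fails.

Now assume $m_2\le m_1$, without loss of generality, and fix $K=m_2$ distinct temperatures. By Lemma B.3, the function
$$r\mapsto\prod_s\det[\nu_1(s),\dots,\nu_K(s)]$$
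is analytic. For the reward $r(s,a,b)=-b$, the value is the same at all states, and $\nu_k(b\mid s)\propto e^{b/\tau_k}$. Each determinant is then a nonzero multiple of a Vandermonde determinant with distinct nodes.

So the function is nonzero for almost every $r$. For those rewards the equilibria are distinct and every admissible $E$ is zero. Part (ii) completes the proof. ∎
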